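# Optimal financial networks for exchangeable heavy-tailed assets and the Extreme CoVaR Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversification protects each bank but makes banks fail together. We ask which bipartite network of $q$ equal banks and $d$ exchangeable assets minimizes the $s$-th moment of the fraction of banks whose loss exceeds their capital $t$. For every exchangeable law of non-negative losses, a regular network is optimal up to powers of $\log d$ in capital and in risk, and up to constants only its degree matters.

We then consider conditionally i.i.d. losses with tail index $\alpha>1$ whose indices $\alpha_p$ of hidden regular variation form a differentiable curve. We solve the problem up to factors $t^{o(1)}$ as $t\to\infty$, with $d$ at most polynomial in $t$. There are three phases. Full diversification is optimal if $s\le\alpha$, and the least feasible diversification is optimal if $\alpha_s\le s$. In between, a bank should hold $d^{(s-1)/(\alpha_s-\alpha)}/t$ assets, cut off at the feasible range. For $s=2$ this number is $d^{\mathrm{ECI}/\alpha}/t$, where ECI is the Extreme CoVaR Index of the assets. For integer $s$, strictly inside the middle phase and under further regularity conditions, we also find the exact asymptotic minimum and the optimal distribution of position sizes. Both are explicit for the equicorrelated Gaussian copula.

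*AMS subject classifications:* Primary 91G45, 60G70; secondary 60G09, 91G70.

*Keywords:* bipartite graph, CoVaR, diversification, Gaussian copula, hidden regular variation, systemic risk.

## 1. Introduction

A bank that spreads its holdings over many assets is unlikely to be ruined by one of them. If all banks do so, they hold the same portfolio, and a loss that ruins one ruins all. Beale et al. [1] called this conflict the regulator's dilemma. They proposed to choose the portfolios so as to minimize a convex power of the number of failures. This paper studies that problem for heavy-tailed, dependent assets.

Consider $q$ banks and $d$ assets with non-negative losses $\boldsymbol Z=(Z_1,\dots,Z_d)^\top$. Bank $k$ invests the share $a_{kj}\ge0$ in asset $j$, so the losses of the banks are $\boldsymbol X=\boldsymbol A\boldsymbol Z$. The banks have equal size, the assets are in equal supply, and all assets are held. Thus a *network* is a matrix $\boldsymbol A\in\mathbb R_+^{q\times d}$ with
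$$\sum_{j}a_{kj}=1\quad\text{for all }k,\qquad \sum_k a_{kj}=q/d\quad\text{for all }j .$$
A bank fails when its loss exceeds its capital $t$. With $N_t=\#\{k:X_k>t\}$ and $s\ge1$, the systemic risk and its minimum over all networks are
$$R_t(\boldsymbol A)=\mathbb E\big[(N_t/q)^s\big],\qquad R_t^*=\inf_{\boldsymbol A}R_t(\boldsymbol A).\tag{1.1}$$
Random networks that are independent of $\boldsymbol Z$ do not lower the minimum.

For integer $s$, $R_t$ is the probability that $s$ banks drawn at random with replacement all fail. The case $s=2$ is a statement about CoVaR. Let $K,M$ be two such banks, and suppose that $t=\mathrm{VaR}_\gamma(X_M)$ and $\mathbb P(X_M>t)=\gamma$. Then, in the notation of [7], $\mathrm{CoVaR}_{\upsilon|\gamma}(X_K|X_M)\le t$ holds exactly when $R_t\le\upsilon\gamma$.

Our starting point is the work of Das and Fasen-Hartmann [7], who compute CoVaR asymptotics for a given network with fixed $d$. They use the indices $\alpha=\alpha_1\le\alpha_2\le\cdots$ of hidden regular variation, where $\alpha_i$ governs the probability that $i$ assets are extreme together. They summarize contagion by the Extreme CoVaR Index,
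$$\mathrm{ECI}=\frac{\alpha_1}{\alpha_2-\alpha_1}.$$
Two banks have infinite ECI as soon as they share one asset. The index of a pair of banks therefore does not say how much overlap is desirable. We show that, in a large market, the indices of the *assets* do say this.

It is classical that diversification lowers the tail risk of one portfolio of independent heavy-tailed assets when $\alpha>1$ and raises it when $\alpha<1$. See [10], and [12] for bipartite networks. Wagner [16] and Ibragimov, Jaffee and Walden [11] showed that full risk sharing can be socially undesirable. Cabrales, Gottardi and Vega-Redondo [5] optimize the segmentation of a risk-sharing network and show that the answer depends on the tail of the shock. Optimal overlap under fire sales is studied in [6, 14]. To our knowledge, no earlier work determines (1.1) over all networks in a large dependent market, or links the optimum to hidden regular variation.

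We prove three results.

1. For any exchangeable $\boldsymbol Z\ge\boldsymbol 0$, the search over all networks reduces, up to logarithmic factors, to the choice of one degree (Theorem 3.3).
2. For conditionally i.i.d. heavy-tailed losses satisfying Assumption 2.1, and $d$ at most polynomial in $t$, we find $R_t^*$ up to a factor $t^{o(1)}$, together with a degree that attains it (Theorem 4.1). Phase transitions occur at $s=\alpha$ and at $\alpha_s=s$. The second is the systemic counterpart of the classical threshold $\alpha_1=1$.
3. Strictly inside the middle phase, for integer $s$ and under regular variation and a concavity condition, we find the exact constant and the limiting profile of optimal networks (Theorem 4.5).

Section 2 describes the asset models. Section 3 compares networks without any tail assumption, and Section 4 treats heavy tails. Section 5 concludes. The proofs are in the appendix.

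**Notations.** We write $f\doteq g$ if $f=t^{o(1)}g$ as $t\to\infty$. The symbols $\dot\le$ and $\dot\ge$ are the one-sided versions. We put $t^{-\infty}=0$ and $x\wedge y=\min(x,y)$, and $\|\cdot\|_p$ is the $L^p$ norm. The tail of $Z_1$ is $\overline F$. The constant $C$ may change from line to line.

## 2. Exchangeable heavy tails

### 2.1. Preliminaries: the curve of hidden indices

By de Finetti's theorem, an infinite exchangeable sequence $Z_1,Z_2,\dots$ is i.i.d. given some variable $V$, which we regard as the state of the market. Let $G(z)=\mathbb P(Z_1>z\mid V)$.

**Assumption 2.1.** The $Z_j$ are non-negative and i.i.d. given $V$. For every $p>0$ the limit
$$\alpha_p=-\lim_{z\to\infty}\frac{\log\mathbb E[G(z)^p]}{\log z}$$
exists and is finite. The function $p\mapsto\alpha_p$ is differentiable, and $\alpha:=\alpha_1>1$.

For an integer $i$ we have $\mathbb E[G(z)^i]=\mathbb P(Z_1>z,\dots,Z_i>z)$. The curve therefore interpolates the indices used in [7]. Its *critical order* is
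$$p^*=\sup\{p\ge1:\alpha_p>p\}\in(1,\infty].$$

**Lemma 2.2.** *Under Assumption 2.1 the curve is non-decreasing and concave, and $\alpha_p>p$ on $[1,p^*)$. If $p^*=\infty$, then $\alpha'_p\ge1$ for all $p$. If $p^*<\infty$, then $\alpha_{p^*}=p^*\ge\alpha$, $\alpha'_{p^*}<1$, and $\alpha_p<p$ for $p>p^*$.*

In the examples we take non-negative continuous margins with $\overline F(z)\sim\theta z^{-\alpha}$ and $\alpha>1$. Independent assets then have $\alpha_p=\alpha p$ and $p^*=\infty$.

### 2.2. Hidden indices under the Gaussian copula

**Proposition 2.3.** *The Gaussian copula with all correlations equal to $\rho\in(0,1)$ satisfies Assumption 2.1, with*
$$\alpha_p=\frac{\alpha p}{1+(p-1)\rho},\qquad p^*=1+\frac{\alpha-1}{\rho}.$$

### 2.3. Hidden indices under Marshall–Olkin copulas

Let $\Lambda$ be a subordinator with $\mathbb E[e^{-p\Lambda_u}]=e^{-u\Psi(p)}$ and $\Psi(1)=1$. The choice $G(z)=\exp(-\Lambda_{-\log\overline F(z)})$ gives the Lévy-frailty Marshall–Olkin copulas of Mai and Scherer [13]. Since $\mathbb E[G(z)^p]=\overline F(z)^{\Psi(p)}$, Assumption 2.1 holds with $\alpha_p=\alpha\Psi(p)$. The model with equal rate parameters in [7] is the case $\Psi(p)=2-2^{1-p}$.

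## 3. Comparing networks

No entry of a network exceeds $q/d$. The smallest feasible number of assets per bank is therefore of order
$$n_0=\lceil d/(2q)\rceil .$$

**Definition 3.1.** Let $n\in[n_0,d]$ be an integer. A network is *regular of degree $n$*, or simply has *degree $n$*, if

- all its entries are at most $1/n$,
- every bank holds at most $6n$ assets, and
- every asset is held by at most $6qn/d$ banks.

This includes every network in which each bank divides its investment equally among $n$ assets. The constant 6 avoids divisibility conditions.

**Example 3.2** (Ring network). Let $U_k$ be uniform on $[(k-1)/q,k/q)$, and let $W$ be independent of $U_k$ and uniform on $[0,n/d]$. Put
$$a_{kj}=\mathbb P\big((U_k+W)\bmod 1\in[(j-1)/d,j/d)\big).$$
This is a network with entries at most $1/n$. A bank holds at most $n+d/q+2$ assets, and an asset is held by at most $q(n+1)/d+2$ banks. Hence networks of every degree $n\in[n_0,d]$ exist.

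**Theorem 3.3.** *Let $\boldsymbol Z\ge\boldsymbol 0$ be exchangeable, $s\ge1$ and $t>0$. Put $\ell=\lceil s\rceil$ and $L=1+\log_2d$.*

*(a) Any two networks $\boldsymbol A,\boldsymbol B$ of the same degree satisfy $R_{288\ell t}(\boldsymbol B)\le40^sR_t(\boldsymbol A)$.*

*(b) There is $n\in[n_0,d]$ such that every network $\boldsymbol B$ of degree $n$ satisfies*
$$R_{48\ell Lt}(\boldsymbol B)\le(20L)^sR_t^*.$$

**Remark 3.4.** By (a), a ring, an expander and a system of isolated clusters with the same degree are equally safe, up to constants in capital and in risk. By (b), unequal weights and degrees gain at most logarithmic factors. Neither statement is asymptotic, and neither needs a tail condition.

## 4. Optimal networks with heavy-tailed assets

### 4.1. The three phases

For $1\le n\le d$ put $m_p=n^p(nt)^{-\alpha_p}$. Note that $m_{p^*}=t^{-p^*}$ when $p^*<\infty$. Define
$$r_n=I_n+S_n,\qquad I_n=n^sd^{1-s}(nt)^{-\alpha},\qquad S_n=\begin{cases}m_s+t^{-p^*},&s\le p^*,\\[2pt] \min_{p^*\le p\le s}m_p,&s>p^*.\end{cases}$$
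When $\alpha<s<p^*$, that is, when $\alpha<s<\alpha_s$, we also put
$$n^\circ=\frac{d^{(s-1)/(\alpha_s-\alpha)}}{t},\qquad r^\circ=t^{-s}\,d^{-(s-1)(\alpha_s-s)/(\alpha_s-\alpha)}.$$

**Theorem 4.1.** *Let Assumption 2.1 hold, and fix $s\ge1$ and $\delta>0$. The following hold as $t\to\infty$, uniformly in $q\ge1$ and $d\le t^\delta$.*

*(a) Every network of degree $n$ has $R_t(\boldsymbol A)\doteq r_n$.*

*(b) Every network of degree $n^*$ has $R_t(\boldsymbol A)\doteq R_t^*$, where $n^*$ is as follows.*

- *If $s\le\alpha$, then $n^*=d$, and $R_t^*\doteq d^{1-\alpha}t^{-\alpha}+t^{-p^*}$.*
- *If $\alpha<s<p^*$, then $n^*$ is an integer in $[n_0,d]$ nearest to $n^\circ$. If also $n^\circ\ge n_0$, then $R_t^*\doteq r^\circ+t^{-p^*}$.*
- *If $s\ge p^*$, then $n^*=n_0$. If also $q\ge d$, then $R_t^*\doteq d^{1-s}t^{-\alpha}+t^{-\alpha_s}$.*

*(c) Suppose that $\alpha<s<p^*$, $n^\circ\ge n_0$ and $r^\circ\ge t^{-p^*}$. Let $\boldsymbol A=\boldsymbol A(t)$ be any networks with $R_t(\boldsymbol A)\doteq R_t^*$. Then for every $\varepsilon>0$,*
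$$\frac1q\sum_{k,j}a_{kj}\,\mathbb 1\{t^{-\varepsilon}\le n^\circ a_{kj}\le t^{\varepsilon}\}\to1 .$$

**Remark 4.2.**

(a) For $s\le p^*$, the three terms of $r_n$ describe three kinds of crisis. In $I_n$, one asset loses more than $nt$ and ruins a fraction $n/d$ of the banks. In $m_s$, the state of the market makes many such losses likely. In $t^{-p^*}$, the conditional mean loss itself exceeds the capital. In the middle phase, diversification raises the first term and lowers the second.

(b) Part (c) is a converse to part (b). Under its conditions, every network with the optimal exponent places almost all of its holdings in positions of size about $1/n^\circ$.

(c) For fixed $d$ we get $R_t^*\doteq t^{-\alpha}$ whatever the copula. The hidden indices affect the optimal exponent only in large markets.

For pairwise contagion, the optimal degree depends on the law of the assets only through $\alpha$ and the ECI.

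**Corollary 4.3.** *In Theorem 4.1 let $s=2$ and $\mathrm{ECI}=\alpha/(\alpha_2-\alpha)\in(0,\infty]$. Up to a factor $t^{o(1)}$ in risk, the following degrees are optimal.*

*(i) If $\alpha\ge2$, the degree $d$.*

*(ii) If $\alpha<2$ and $\mathrm{ECI}<\alpha/(2-\alpha)$, the degree in $[n_0,d]$ nearest to $d^{\mathrm{ECI}/\alpha}/t$.*

*(iii) If $\alpha<2$ and $\mathrm{ECI}\ge\alpha/(2-\alpha)$, the degree $n_0$.*

**Example 4.4.** The models of Section 2 give the following values.

| Copula | $p^*$ | Exponent of $d$ in $n^\circ$ | Middle phase for $s=2$ |
|---|---|---|---|
| Independence | $\infty$ | $1/\alpha$ | $1<\alpha<2$ |
| Gaussian | $1+\frac{\alpha-1}{\rho}$ | $\frac{1+(s-1)\rho}{\alpha(1-\rho)}$ | $1+\rho<\alpha<2$ |
| Marshall–Olkin, equal rates | root $p>1$ of $\alpha(2-2^{1-p})=p$ | $\frac{s-1}{\alpha(1-2^{1-s})}$ | $\frac43<\alpha<2$ |

For instance, under a Gaussian copula with $\alpha=3$ and $\rho=1/2$, the transitions occur at $s=3$ and $s=5$.

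### 4.2. The exact optimum in the middle phase

At the level of constants, the optimum mixes different position sizes. The mixture is determined by the hidden limit measure, which for $s=2$ is the measure that determines CoVaR in [7].

For an integer $s$ put $h(x)=\mathbb P(Z_1>x,\dots,Z_s>x)$. If $(Z_1,\dots,Z_s)$ is multivariate regularly varying on $(0,\infty)^s$, we normalize its limit measure $\mu_s$ by
$$\frac{\mathbb P(Z_1>xz_1,\dots,Z_s>xz_s)}{h(x)}\to\mu_s\big((\boldsymbol z,\boldsymbol\infty)\big),\qquad x\to\infty .$$
A *profile* is a non-decreasing function $\nu:(0,\infty)\to[0,\infty)$ with $\int_0^\infty\nu(z)z^{-2}dz=1$. Put
$$J(\nu)=\alpha\int_0^\infty\nu(z)^sz^{-\alpha-1}dz+\int\prod_{i=1}^s\nu(z_i)\,\mu_s(d\boldsymbol z),\qquad \kappa=\inf_{\text{profiles }\nu}J(\nu).$$

**Theorem 4.5.** *Let Assumption 2.1 hold, and let $s$ be an integer with $\alpha<s<p^*$. Assume the following.*

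*(i) $\overline F$ is regularly varying, and $(Z_1,\dots,Z_s)$ is multivariate regularly varying on $(0,\infty)^s$.*

*(ii) Either $s=2$, or $p\mapsto\alpha_p$ is strictly concave.*

*(iii) For some $\delta,c>0$ we have $d\le t^\delta$, $n^\circ\ge t^cn_0$ and $r^\circ\ge t^{c-p^*}$.*

*Choose $T=T(d)\to\infty$ with $h(T)\sim d^{1-s}\overline F(T)$, and put $n=T/t$. Then $J$ has a minimizing profile $\nu^*$, unique almost everywhere, and*
$$R_t^*\sim\kappa\,n^sh(T),\qquad t\to\infty .$$
*Moreover, if $R_t(\boldsymbol A)\sim R_t^*$, then at every continuity point $z$ of $\nu^*$,*
$$\frac1{qn}\,\#\Big\{(k,j):a_{kj}>\frac1{nz}\Big\}\to\nu^*(z).\tag{4.1}$$

For $q\ge d$, the last two conditions in (iii) read
$$t^{1+c}\le d^{(s-1)/(\alpha_s-\alpha)}\le t^{(p^*-s-c)/(\alpha_s-s)}.$$
This range is non-empty for small $c$ whenever $\alpha_s<p^*$. That holds throughout the middle phase in all models of Example 4.4.

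**Proposition 4.6** (Gaussian copula). *Consider the model of Proposition 2.3, with an integer $s$ such that $\alpha<s<p^*$. Then conditions (i) and (ii) of Theorem 4.5 hold. Put $\beta=\alpha/(1+(s-1)\rho)$ and*
$$b(x)=\frac1{\beta-1}\,\mathrm B\Big(\frac{x-\frac{\alpha-1}{s-1}}{\beta-1},\frac s{s-1}\Big),\qquad z_0=\Big(\frac{\beta^sb(\beta)^{s-1}}{\alpha}\Big)^{1/(s\beta-\alpha)},$$
*where $\mathrm B$ is the beta function. Then*
$$\kappa=\frac{\alpha z_0^{s-\alpha}}{b(1)^{s-1}},\qquad \nu^*(z)=\frac{z_0}{b(1)}\Big[(z/z_0)^{\alpha-1}-(z/z_0)^{\alpha-\beta}\Big]_+^{1/(s-1)} .$$

Asymptotically, then, the optimum imposes an exposure limit of $1/(nz_0)$ per asset. The number of positions far below this limit follows a power law with exponent $(\alpha-1)/(s-1)$.

## 5. Conclusion

For equal banks and exchangeable assets, we draw two conclusions.

(i) Up to logarithmic factors, the design of the network is the choice of a single degree.

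(ii) Under Assumption 2.1, in markets of at most polynomial size, the indices of hidden regular variation determine an optimal degree. For pairwise contagion, the ECI of the assets does so together with the tail index.

The model has no default cascades or price impact, and our lower bounds rely on exchangeability. Markets with several sectors, banks of unequal size, and exact constants in the two outer phases are left open.

## Appendix A: Proofs of Section 2

*Proof of Lemma 2.2.* Monotonicity follows from $G\le1$, and concavity from Hölder's inequality. The concave function $\alpha_p-p$ is positive at $p=1$. If it stays positive, its derivative is never negative. Otherwise it has exactly one zero in $(1,\infty)$, and its derivative is negative there. In that case $p^*=\alpha_{p^*}\ge\alpha_1$. ∎

*Proof of Proposition 2.3.* Write the underlying normal variables as $\sqrt\rho\,V+\sqrt{1-\rho}\,\xi_j$, with $V,\xi_1,\xi_2,\dots$ independent and standard normal. Let $x=\Phi^{-1}(1-\overline F(z))$, so that $x^2/2\sim\alpha\log z$. Then $G(z)=\overline\Phi\big((x-\sqrt\rho V)/\sqrt{1-\rho}\big)$. Substituting $V=xv$, Laplace's principle gives
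$$-\log\mathbb E[G(z)^p]\sim\frac{x^2}2\min_v\Big\{v^2+\frac{p(1-\sqrt\rho\,v)_+^2}{1-\rho}\Big\}=\frac{x^2}{2}\,\frac p{1+(p-1)\rho}.$$
Solving $\alpha_p=p$ gives $p^*$. ∎

## Appendix B: Proofs of Section 3

Let $\mathcal E$ be the $\sigma$-field generated by the order statistics of $Z_1,\dots,Z_d$. Given $\mathcal E$, the vector $\boldsymbol Z$ is a uniformly random arrangement of these values. Put
$$\widehat G(z)=\frac{\#\{j\le d:Z_j>z\}}d,\qquad P_n(u)=\mathbb P(Z_1+\dots+Z_n>nu\mid\mathcal E),\qquad\pi_n(u)=\mathbb E[P_n(u)^s].$$
For any index set $S$ and any thresholds $z_j$,
$$\mathbb P(Z_j>z_j\text{ for some }j\in S\mid\mathcal E)\ge1-\exp\Big(-\sum_{j\in S}\widehat G(z_j)\Big).\tag{B.1}$$
To see this, reveal the variables in increasing order of their thresholds. Suppose that none of the first $i$ exceeds its threshold. Then the next one, with threshold $z$, exceeds it with probability $d\widehat G(z)/(d-i)\ge\widehat G(z)$.

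We also use the inequality of van den Berg and Jonasson [2]. Let $S$ be a uniformly random subset of fixed size of a finite set, and let $\mathcal F_1,\mathcal F_2$ be increasing families of subsets. Then the probability that $S$ contains disjoint members of $\mathcal F_1$ and $\mathcal F_2$ is at most $\mathbb P(S\in\mathcal F_1)\,\mathbb P(S\in\mathcal F_2)$. By iteration, $S$ contains $\ell$ disjoint members of an increasing family $\mathcal F$ with probability at most $\mathbb P(S\in\mathcal F)^\ell$.

**Lemma B.1.** *If at least $\eta q$ rows of $\boldsymbol A$ each have $n$ entries of size at least $w$, then $R_t(\boldsymbol A)\ge\eta^s\pi_n(t/(nw))$.*

*Proof.* Given $\mathcal E$, each of these banks fails with probability at least $P_n(t/(nw))$. Hence $\mathbb E[N_t/q\mid\mathcal E]\ge\eta P_n(t/(nw))$. Now apply Jensen's inequality. ∎

**Lemma B.2.** *If $\boldsymbol A$ has degree $n$, then $R_t(\boldsymbol A)\ge2^{-s}\pi_n(24t)$ and $R_{12\ell t}(\boldsymbol A)\le20^s\pi_n(t)$.*

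*Proof.* In any row, the entries below $1/(12n)$ sum to less than $1/2$. So at least $m=\lceil n/2\rceil$ entries are at least $1/(12n)$. If $Z_1+\dots+Z_n>24nt$, then the first $m$ or the last $m$ terms sum to more than $12nt$. Thus every bank fails with conditional probability at least $P_n(24t)/2$. Jensen's inequality gives the first bound.

The second bound is an argument of Hoffmann-Jørgensen type [9]. Let $D_1$ be the fraction of banks that hold an asset with $Z_j>nt$. By Definition 3.1 and (B.1),
$$D_1\le1\wedge6n\widehat G(nt)\le10P_n(t).$$
Let $D_2$ be the fraction of banks that hold no such asset and have $X_k>12\ell t$.

Divide the assets of each bank, once and for all, into at most six blocks of size at most $n$. For a bank counted in $D_2$, the losses in some block sum to more than $2\ell nt$, and each is at most $nt$. From this block we can successively remove $\ell$ disjoint sets, each with sum in $(nt,2nt]$. The same is true of any fixed set of exactly $n$ assets that contains the block. Apply [2], given $\mathcal E$, to the family of sets with sum above $nt$. It gives
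$$\mathbb E[D_2\mid\mathcal E]\le6P_n(t)^\ell\le 6P_n(t)^s.$$
Since $D_2^s\le D_2$, we obtain $R_{12\ell t}(\boldsymbol A)\le2^{s-1}(10^s+6)\pi_n(t)\le20^s\pi_n(t)$. ∎

*Proof of Theorem 3.3.* Part (a) follows from the two bounds of Lemma B.2.

For (b), take any network and order one of its rows as $a_{(1)}\ge\dots\ge a_{(d)}$. Each entry is at most $q/d$, so the first $n_0-1$ entries sum to less than $1/2$. Since $\sum_{m\le d}1/m\le L$, some $m\ge n_0$ has $a_{(m)}\ge1/(2mL)$. Round $m$ down to a number $n$ of the form $2^in_0$. The row then has $n$ entries of size at least $1/(4nL)$.

There are at most $L$ possible values of $n$, so one of them occurs for at least $q/L$ rows. Lemma B.1 gives
$$R_t^*\ge L^{-s}\min_{n_0\le n\le d}\pi_n(4Lt).\tag{B.2}$$
Apply the second bound of Lemma B.2 to a minimizing $n$. ∎

## Appendix C: Proofs of Section 4

Assumption 2.1 holds throughout. Part (c) of the next lemma is the tilting step of the Gärtner–Ellis theorem [8].

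**Lemma C.1.** *Let $p\ge1$.*

*(a) $\mathbb E[\widehat G(z)^p\mid V]\le C_p\big(G(z)^p+d^{1-p}G(z)\big)$.*

*(b) If $0\le a_j\le w$ and $\sum_ja_j=1$, then as $z\to\infty$, uniformly in the weights and in $u>0$,*
$$\mathbb P\Big(\sum_ja_j(Z_j\wedge z)>u\Big)\le e^{-u/(2wz)}+u^{-p}z^{(p-\alpha_p)_++o(1)}.$$

*(c) For $\eta>0$, as $z\to\infty$, $\ \mathbb P\big(G(z)\ge z^{-\alpha_p'-\eta}\big)\ge z^{-\alpha_p+p\alpha'_p-p\eta-o(1)}$.*

*Proof.* (a) Given $V$, the variable $d\widehat G(z)$ is binomial. By Rosenthal's inequality [15], a binomial variable with mean $\lambda$ has $p$-th moment at most $C_p(\lambda^p+\lambda)$.

(b) Let $M=\int_0^zG(x)\,dx$. The variables $a_j(Z_j\wedge z)/(wz)$ lie in $[0,1]$, where $e^x\le1+2x$. By Chernoff's bound, the probability given $V$ is at most $\exp((2M-u)/(wz))$. This gives the first term on $\{M\le u/4\}$. By the inequalities of Markov and Minkowski,
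$$\mathbb P(M>u/4)\le(4/u)^p\Big(\int_0^z\|G(x)\|_p\,dx\Big)^p,$$
and $\|G(x)\|_p=x^{-\alpha_p/p+o(1)}$.

(c) Tilt the law of $V$ by the density $G(z)^p/\mathbb E[G(z)^p]$, and let $\tau>0$ be small. By Markov's inequality, the tilted probabilities of $\{G(z)>z^{-\alpha_p'+\eta}\}$ and $\{G(z)<z^{-\alpha_p'-\eta}\}$ are at most
$$z^{\tau(\alpha_p'-\eta)-(\alpha_{p+\tau}-\alpha_p)+o(1)}\quad\text{and}\quad z^{-\tau(\alpha_p'+\eta)+(\alpha_p-\alpha_{p-\tau})+o(1)}.$$
Both tend to zero by differentiability. Hence, for large $z$,
$$\tfrac12\mathbb E[G(z)^p]\le z^{-p(\alpha'_p-\eta)}\,\mathbb P\big(G(z)\ge z^{-\alpha_p'-\eta}\big).\qquad∎$$

**Lemma C.2.** *Uniformly in $1\le n\le d\le t^\delta$, we have $\pi_n(t)\doteq r_n$.*

*Proof.* It suffices to consider sequences along which $\log n/\log t\to\vartheta$. Put $T=nt$. Then $m_p\doteq t^{\vartheta p-(1+\vartheta)\alpha_p}$. This exponent is convex in $p$, and its derivative
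$$e_p=\vartheta-(1+\vartheta)\alpha_p'$$
is continuous.

*Upper bound.* Let $0<\varepsilon<1$ and $z=Tt^{-\varepsilon}$. Separating the event $\{\max_{j\le n}Z_j>z\}$ gives
$$2^{1-s}\pi_n(t)\le\mathbb E\big[(1\wedge n\widehat G(z))^s\big]+\mathbb P\Big(\frac1n\sum_{j\le n}(Z_j\wedge z)>t\Big).$$
By Lemma C.1(a), for every $p\in[1,s]$ the first term is at most
$$C\,\mathbb E\big[(1\wedge nG(z))^s\big]+Cn^sd^{1-s}\overline F(z)\ \dot\le\ t^{C\varepsilon}(m_p+I_n).$$
For the second term we use Lemma C.1(b). If $p^*<\infty$, the term is $\dot\le\,m_p$ for every $p\ge p^*$. If $p^*=\infty$, it is smaller than every power of $t$. Letting $\varepsilon\downarrow0$ gives $\pi_n(t)\ \dot\le\ r_n$.

*Two lower bounds.* We have $\mathbb E[P_n(t)\mid V]=\mathbb P(Z_1+\dots+Z_n>T\mid V)$. Jensen's inequality therefore gives
$$\pi_n(t)\ge\mathbb E\big[\mathbb P(Z_1+\dots+Z_n>T\mid V)^s\big]\ge2^{-s}\,\mathbb E\big[(1\wedge nG(T))^s\big].\tag{C.1}$$
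Lemma C.1(c), with $z=T$ and $\eta\downarrow0$, shows that for $p,\sigma\ge1$,
$$e_p\le0\quad\Longrightarrow\quad\mathbb E\big[(1\wedge nG(T))^\sigma\big]\ \dot\ge\ t^{(\sigma-p)e_p}m_p.\tag{C.2}$$
We also claim that
$$p^*<\infty\text{ and }e_{p^*}>0\quad\Longrightarrow\quad\pi_n(t)\ \dot\ge\ t^{-p^*}.\tag{C.3}$$
Put $\varphi=\alpha'_{p^*}$. The hypothesis says that $(1+\vartheta)(1-\varphi)>1$. So for small $\eta$ the level $z=t^{1/(1-\varphi-2\eta)}$ is eventually at most $T$.

Consider the event $\{G(z)\ge z^{-\varphi-\eta}\}$. On it, the number of $j\le n$ with $Z_j>z$ is conditionally binomial with mean at least $z^\eta\,T/z$. Since $T/z\ge1$, this number exceeds $T/z$ with conditional probability tending to one, and then $Z_1+\dots+Z_n>T$. By (C.1) and Lemma C.1(c),
$$\pi_n(t)\ \dot\ge\ z^{-p^*(1-\varphi+\eta)}.$$
Letting $\eta\downarrow0$ proves (C.3).

*The term $S_n$ when $s\le p^*$.* We first show that $\pi_n(t)\ \dot\ge\ t^{-p^*}$ if $p^*<\infty$. When $e_{p^*}>0$, this is (C.3). Otherwise it follows from (C.1) and (C.2) with $p=p^*$, because $(s-p^*)e_{p^*}\ge0$.

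Next we show that $\pi_n(t)\ \dot\ge\ m_s$. When $e_s\le0$, use (C.1) and (C.2) with $p=s$. When $e_s>0$, we have $\alpha_s'<1$, so $p^*<\infty$. Convexity then gives $m_s\ \dot\le\ m_{p^*}=t^{-p^*}$.

*The term $S_n$ when $s>p^*$.* It is enough to find one $p\in[p^*,s]$ with $\pi_n(t)\ \dot\ge\ m_p$. If $e_s\le0$, take $p=s$ in (C.2). If $e_{p^*}>0$, use (C.3). Otherwise $e_p=0$ for some $p\in[p^*,s)$, and we use (C.2) at this $p$.

*The term $I_n$.* If $e_1>0$, then $I_n\le m_1\ \dot\le\ m_p$ for all $p\ge1$, so $I_n\ \dot\le\ S_n$. Now let $e_1\le0$. The variable $\mathbb P(\max_{j\le n}Z_j>T\mid\mathcal E)$ is at most $P_n(t)$, and it is either zero or at least $n/d$. Using (C.2) with $p=\sigma=1$, we obtain
$$\pi_n(t)\ge\tfrac12(n/d)^{s-1}\,\mathbb E[1\wedge nG(T)]\ \dot\ge\ (n/d)^{s-1}m_1=I_n .\qquad∎$$

*Proof of Theorem 4.1.* Multiplying $t$ by $t^{o(1)}$ changes $r_n$ by a factor $t^{o(1)}$. Thus (a) follows from Lemmas B.2 and C.2. Together with (B.2) and Example 3.2, this gives
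$$R_t^*\doteq\min_{n_0\le n\le d}r_n.$$

(b) As functions of $n$, the terms $I_n$ and $m_p$ are proportional to $n^{s-\alpha}$ and $n^{p-\alpha_p}$. By Lemma 2.2, $r_n$ is non-increasing if $s\le\alpha$ and non-decreasing if $s\ge p^*$. If $\alpha<s<p^*$, then $I_n$ increases, $m_s$ decreases, and both equal $r^\circ$ at $n=n^\circ$. This identifies $n^*$.

To evaluate $r_{n^*}$, note that $\log m_p$ is convex in $p$, and is strictly decreasing in $p$ when $p^*=\infty$.

- At $n=d$ we have $I_d=m_1$. For $s\le p^*$, convexity gives $m_s\le\max(m_1,t^{-p^*})$. This proves the first formula.
- The second formula is immediate if $n_0\le n^\circ\le d$. If $n^\circ>d$, then $m_1\le m_s$ at $n=d$. Convexity then forces $p^*<\infty$ and $r^\circ\le m_s\le t^{-p^*}$, so the formula still holds.
- The third formula is the value of $r_1$.

(c) Here $R_t^*\doteq r^\circ$. Suppose that, along a sequence, the entries outside the stated range carry a share at least $\eta>0$ of the total $q$. Entries below $\eta/(2d)$ carry a share at most $\eta/2$. The others fall into $O(\log t)$ dyadic intervals. So the offending entries in some interval $[w,2w)$ carry a share $\eta'\ge1/(C\log t)$.

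At least $\eta'q/2$ banks then invest at least $\eta'/2$ in such entries. Each of these banks has at least $n=\lceil\eta'/(4w)\rceil$ of them. By Lemmas B.1 and C.2,
$$R_t(\boldsymbol A)\ge(\eta'/2)^s\pi_n(4t/\eta')\doteq r_n .$$
Since $n\doteq1/w$, either $n\ \dot\ge\ t^\varepsilon n^\circ$ or $n\ \dot\le\ t^{-\varepsilon}n^\circ$ along a subsequence. Hence $r_n\ \dot\ge\ t^{\varepsilon\min(s-\alpha,\,\alpha_s-s)}r^\circ$, which is a contradiction. ∎

*Proof of Corollary 4.3.* We have $p^*>2$ exactly when $\alpha_2=\alpha(1+1/\mathrm{ECI})>2$. Also $1/(\alpha_2-\alpha)=\mathrm{ECI}/\alpha$. ∎

*Proof of Theorem 4.5.* The function $\overline F/h$ is regularly varying with index $\alpha_s-\alpha>0$. Hence $T$ exists, $n\doteq n^\circ$, and
$$n^sh(T)\doteq m_s\doteq I_n\doteq r^\circ.$$
By (iii), $d$, $n$ and $qn/d$ all tend to infinity. Below, a *step function* is a non-negative, non-decreasing function that takes finitely many values and vanishes near zero.

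**Step 1. A negligible term.** Put $Y=t^\varepsilon n\widehat G(Tt^{-\varepsilon})$. We claim that for small $\varepsilon\in(0,1)$,
$$\mathbb E[Y^s(1\wedge Y)]=o(n^sh(T)).\tag{C.4}$$
Fix $p$ with $s<p<\min(s+1,p^*)$. There is $c'>0$ such that
$$\frac nd\doteq\Big(\frac{m_s}{m_1}\Big)^{1/(s-1)}\le\Big(\frac{m_p}{m_s}\Big)^{1/(p-s)}\ \dot\le\ t^{-c'}.\tag{C.5}$$
The first relation restates $I_n\doteq m_s$, and the second is the convexity of $\log m_p$. If $p^*<\infty$, the third follows from convexity and (iii). If $p^*=\infty$, it follows from $\alpha'\ge1$.

By Lemma C.1(a) and (C.5),
$$\mathbb E[Y^p]\ \dot\le\ t^{C\varepsilon}\big(m_p+(n/d)^{p-s}I_n\big)\ \dot\le\ t^{C\varepsilon-c'(p-s)}m_s .$$
Since $Y^s(1\wedge Y)\le Y^p$, this proves (C.4). We fix such an $\varepsilon$. Note that (C.5) also gives $n/d\to0$, and hence $q\to\infty$.

**Step 2. The functional $J$.** Put
$$Q(\nu)=\frac1{h(T)}\,\mathbb E\Big[\Big(\frac1d\sum_{j\le d}\nu(Z_j/T)\Big)^s\Big].$$
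Being homogeneous, $\mu_s$ gives no mass to hyperplanes $\{z_i=x\}$. The values of $\nu$ at its jumps therefore do not affect $J$.

Let $\nu$ be a step function, and expand the $s$-th power. By (i) and the choice of $T$, the terms with one distinct index and those with $s$ distinct indices converge to the two parts of $J(\nu)$. For $1<i<s$, the terms with $i$ distinct indices contribute at most
$$d^{i-s}T^{\alpha_s-\alpha_i+o(1)}=T^{\alpha_s-\alpha_i-\frac{s-i}{s-1}(\alpha_s-\alpha)+o(1)},$$
which tends to zero by (ii). Hence
$$Q(\nu)\to J(\nu)\quad\text{for every step function }\nu.\tag{C.6}$$

The expression $\mathbb E\prod_{i\le s}\nu(Z_i/T)=\mathbb E\big[\mathbb E[\nu(Z_1/T)\mid V]^s\big]$ is convex in $\nu$. Passing to the limit, and approximating from below by step functions, shows that the second part of $J$ is convex. The first part is strictly convex, so there is at most one minimizer. The same approximation, followed by normalization, shows that $\kappa$ is also the infimum over step profiles.

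**Step 3. Upper bound.** Take a step profile
$$\nu(z)=\sum_i\lambda_ix_i\mathbb 1\{z>x_i\},\qquad\lambda_i>0,\quad\sum_i\lambda_i=1.$$
Split the banks into groups of sizes $q_i\sim\lambda_iq$. Give group $i$ the ring network on all $d$ assets with degree $\lceil x_in\rceil$. Stacking these matrices gives a network. By Example 3.2, each bank holds $O(n)$ assets, and each asset is held by at most $(1+o(1))\lambda_ix_i\,qn/d$ banks of group $i$.

Fix $\eta\in(0,1)$. A failing bank $k$ of group $i$ has at least one of the following properties.

1. It holds an asset with $Z_j>(1-\eta)x_iT$.
2. It holds two assets with losses above $Tt^{-\varepsilon}$.
3. $\sum_ja_{kj}(Z_j\wedge Tt^{-\varepsilon})>\eta t$.

Let $D_1,D_2,D_3$ be the fractions of banks with these properties. First,
$$D_1\le(1+o(1))\frac nd\sum_j\nu\Big(\frac{Z_j}{(1-\eta)T}\Big).$$
By (C.6) and homogeneity, $\mathbb E[D_1^s]\le\big((1-\eta)^{-\alpha_s}J(\nu)+o(1)\big)n^sh(T)$.

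Given $\mathcal E$, two given assets both exceed a level $z$ with probability at most $\widehat G(z)^2$. So for large $t$ we have $D_2\le Y$ and $\mathbb E[D_2\mid\mathcal E]\le Y^2$. It follows that $\mathbb E[D_2^s]\le\mathbb E[Y^s(1\wedge Y)]$, which is negligible by (C.4).

By Lemma C.1(b), $\mathbb E[D_3^s]\le\mathbb E[D_3]\ \dot\le\ t^{-p}$ for all $p\in[1,p^*)$. This is negligible by (iii).

Apply Minkowski's inequality, let $\eta\downarrow0$, and optimize over $\nu$. We obtain
$$R_t^*\le(\kappa+o(1))\,n^sh(T).\tag{C.7}$$

**Step 4. Lower bound.** Let $R_t(\boldsymbol A)\sim R^*_t$. Call an entry *central* if $t^{-\varepsilon}\le na_{kj}\le t^\varepsilon$. Let $\nu_t(z)$ be the left side of (4.1) with only central entries counted. By Theorem 4.1(c),
$$\int_0^\infty\nu_t(z)z^{-2}dz=\frac1q\sum_{\text{central}}a_{kj}\to1.\tag{C.8}$$

Put $y_k=\sum_j\widehat G(t/a_{kj})$, where the sum runs over the central entries of row $k$. A row has at most $t^\varepsilon n$ central entries, so $y_k\le Y$. By (B.1),
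$$\mathbb P(X_k>t\mid\mathcal E)\ge1-e^{-y_k}\ge y_k(1-Y)_+ .$$
Counting the triples $(k,j,l)$ with $a_{kj}$ central and $a_{kj}Z_l>t$ in two ways gives
$$\frac1q\sum_ky_k=\frac nd\sum_l\nu_t(Z_l/T).$$
Jensen's inequality and (C.4) now yield
$$R_t(\boldsymbol A)\ge n^sh(T)Q(\nu_t)-s\,\mathbb E[Y^s(1\wedge Y)]=n^sh(T)\big(Q(\nu_t)-o(1)\big).\tag{C.9}$$

By (C.7), $Q(\nu_t)$ is bounded. Keep only the terms with one distinct index, or only those with $s$ distinct indices. As $\nu_t$ is non-decreasing, we obtain
$$\nu_t(z)^s\,\frac{\overline F(Tz)}{\overline F(T)}\le C,\qquad\nu_t(z)^s\,\frac{h(Tz)}{h(T)}\le C.$$
Moreover, $\nu_t$ vanishes on $(0,t^{-\varepsilon}]$, and $Tt^{-\varepsilon}\to\infty$. Potter's bounds [4, Theorem 1.5.6] therefore give, for small $\eta>0$,
$$\nu_t(z)\le C\min\big(z^{(\alpha+\eta)/s},\,z^{(\alpha_s-\eta)/s}\big).$$
This bound is integrable against $z^{-2}dz$, because $\alpha<s<\alpha_s$.

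By Helly's selection theorem [3] and (C.8), every sequence of values of $t$ has a subsequence along which $\nu_t$ converges to a profile $\nu$ at its continuity points. For continuity points $x_1<\dots<x_m$, the step function
$$\sigma(z)=(1-\eta)\max_i\nu(x_i)\mathbb 1\{z>x_i\}$$
eventually lies below $\nu_t$. By (C.6), $\liminf Q(\nu_t)\ge J(\sigma)$. Refining the points and letting $\eta\downarrow0$ gives
$$\liminf Q(\nu_t)\ge J(\nu)\ge\kappa .$$

Comparison with (C.7) and (C.9) shows that $J(\nu)=\kappa$ and $R_t^*\sim\kappa n^sh(T)$. In particular $\kappa>0$, and $\nu=\nu^*$ by Step 2. Finally, for fixed $z$ and large $t$, the non-central entries contribute at most $t^{-\varepsilon}$ to the left side of (4.1). This proves (4.1). ∎

*Proof of Proposition 4.6.* The curve in Proposition 2.3 is strictly concave. By [7, Proposition 2.5], condition (i) holds with $\mu_s((\boldsymbol z,\boldsymbol\infty))=\prod_iz_i^{-\beta}$. Here $\beta=\alpha_s/s>1$. Thus
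$$J(\nu)=\alpha\int\nu^sz^{-\alpha-1}dz+H(\nu)^s,\qquad H(\nu)=\beta\int\nu\,z^{-\beta-1}dz .$$

The function $\psi(u)=[u^{\alpha-1}(1-u^{1-\beta})]_+^{1/(s-1)}$ is non-decreasing. The substitution $v=u^{1-\beta}$ gives $\int_1^\infty\psi(u)u^{-x-1}du=b(x)$ for $x\ge1$. So the stated $\nu^*$ is a profile, and $H(\nu^*)=\beta z_0^{1-\beta}b(\beta)/b(1)$.

Put $\kappa_0=\alpha z_0^{s-\alpha}b(1)^{1-s}$. The definition of $z_0$ says that $\beta H(\nu^*)^{s-1}=\kappa_0z_0^{\beta-1}$. It follows that
$$g(z):=\alpha\,\nu^*(z)^{s-1}z^{-\alpha-1}+\beta H(\nu^*)^{s-1}z^{-\beta-1}\ge\kappa_0z^{-2},$$
with equality for $z\ge z_0$. Since $\nu^*$ vanishes below $z_0$, we get $J(\nu^*)=\int\nu^*g\,dz=\kappa_0$. By convexity, every profile $\nu$ satisfies
$$J(\nu)\ge J(\nu^*)+s\int(\nu-\nu^*)\,g\,dz\ge\kappa_0 .\qquad∎$$
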